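# Exact CFAR without invariance: optimal target detection at low false alarm rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of a target in one cell, given $n$ reference cells of clutter with unknown parameters, under an exact constant false alarm rate (CFAR) requirement. The classical solutions rely on invariance, which does not remove the shape parameter of K distributed clutter. Rank detectors remove it, but need order $1/\alpha$ cells for a false alarm rate $\alpha$. We give a different construction for clutter whose survival function solves a linear differential equation with finitely many unknown coefficients. It is exactly CFAR for every $n$ and every threshold, and needs only order $\log(1/\alpha)$ cells. In K clutter, including multichannel clutter with unknown covariance, and in Pareto clutter, it is asymptotically optimal even among detectors that merely bound their false alarm rate. This determines the optimal CFAR loss in these models. Smoothness cannot replace the differential equation: there are analytic families, arbitrarily close to a K law, in which exact CFAR needs order $1/\alpha$ cells.

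## 1. Introduction

Interest in learned detectors has revived an old question: how much accuracy must a detector give up in order to have a constant false alarm rate? Diskin, Beer, Okun and Wiesel [1] posed this as a constrained optimization problem. They related its solution to the generalized likelihood ratio test (GLRT) for weak signals, with CFAR holding in the limit, and they trained networks that are approximately CFAR. They also pointed to two remaining difficulties: the conflict between CFAR and accuracy in finite samples, and low false alarm rates. We treat the two together. CFAR is imposed exactly at every sample size, and the false alarm rate may be exponentially small.

Classical CFAR detectors come from symmetry. Cell averaging removes an unknown scale [2], the log-$t$ detector removes the parameters of Weibull or log-normal clutter [3], and Kelly's detector removes a Gaussian covariance [4]. This approach does not extend to the K distribution, the standard model of sea clutter [5, 6], where the classical detectors lose the CFAR property and suffer large losses [7, 8]. Pareto type II clutter raises similar difficulties [9].

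The known exact remedies discard information. Rank detectors [10] need order $1/\alpha$ reference cells. With several channels one can normalize the amplitude away [11], but the target must then grow like a power of $1/\alpha$. We know of no earlier detector that is exactly CFAR in K clutter of unknown shape and avoids both costs.

In statistics, a test with an exactly constant false alarm rate is called similar, and our problem is close to that of exact prediction limits. Wijsman [12] and Linnik [13] built similar tests in exponential families using differential operators. In general models, prediction limits are usually calibrated only asymptotically and at a fixed level [14]. Indeed, the order statistic is complete in generic smooth models [15], which leaves only permutation tests. More recently, Zhang, Ramdas and Wang [16] characterized the existence of exact p-values for finitely many null laws. He and Cheng [17] showed that exactness then costs nothing in growth rate against an i.i.d. alternative. Here there is a continuum of null laws, and the target occupies a single cell, in a part of the tail that the reference cells do not reach.

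Our contributions are the following.

- We construct exactly CFAR detectors from a differential equation for the clutter. No group or sufficient statistic is used, and order $\log(1/\alpha)$ reference cells suffice.
- We match a lower bound that holds for all detectors in K clutter, in Pareto clutter, and in multichannel K clutter with unknown covariance. We also match it in K clutter with thermal noise when $n/\log(1/\alpha)$ is large enough.
- We obtain the optimal CFAR loss in these models, extending the classical formula for cell averaging.
- We show that without such structure the CFAR constraint can increase the required number of cells exponentially.

Section 2 states the problem. Section 3 gives the general theorems, and Section 4 describes the detector. Section 5 applies the results to clutter models, and Section 6 discusses limitations. All proofs are in the appendix.

## 2. Problem formulation

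We observe a cell under test $x_0$ and reference cells $x_1,\dots,x_n$. They are independent and take values in $(0,\infty)$. The reference cells have an unknown law $P$ from a known family $\mathcal P$, and the hypotheses are

$$y=0:\ x_0\sim P,\qquad\qquad y=1:\ x_0\text{ contains a target}.$$

We write $p$ for the density of $P$ and $S_P(r)=P(x>r)$ for its survival function. We assume that

$$\log p(r)=-(\lambda(P)+o(1))\,r\quad\text{as }r\to\infty,\qquad 0<\lambda(P)<\infty. \tag{1}$$

This is partly a choice of scale. The variable $x$ is the intensity in Gaussian clutter, the amplitude in K clutter, and a logarithm of the intensity in Pareto clutter.

> **Running example:** After a square law, Gaussian clutter has $S_P(r)=e^{-\lambda r}$ with an unknown $\lambda>0$.

A detector is a statistic $T$, and it declares a target when $T\ge\gamma$. The probability of this event is the false positive rate (FPR) under $y=0$ and the true positive rate (TPR) under $y=1$. The detector may use an independent uniform variable $U$ on $(0,1)$. In circularly symmetric clutter, the phase of any reference cell supplies one.

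**Definition 1.** A detector is CFAR if its law under $y=0$ is the same for all $P\in\mathcal P$.

This is the definition of [1], and we require it for each $n$. Accuracy is measured at a design FPR $\alpha=\alpha_n\to0$, in the regime

$$L=\log(1/\alpha),\qquad n/L\to\beta\in(0,\infty]. \tag{2}$$

The true clutter law is denoted by $Q$ and the Kullback–Leibler divergence by $D(Q\|P)$. We use the conventions $\infty\cdot0=0$ and $\inf\emptyset=\infty$.

## 3. Model based detectors

### 3.1 Classical detectors

A clairvoyant detector knows $Q$ and compares $x_0$ with its upper $\alpha$ quantile, which is asymptotic to $L/\lambda(Q)$. If another detector needs $x_0\ge aL$, its CFAR loss is the factor $a\lambda(Q)$.

A rank detector is CFAR in every continuous family. Each rank has null probability $1/(n+1)$, so its TPR is at most $(n+1)\alpha$. This tends to zero whenever $\beta<\infty$.

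With the target law left unspecified, the GLRT takes the form

$$\max_{P\in\mathcal P}\sum_{i=1}^n\log p(x_i)-\max_{P\in\mathcal P}\sum_{i=0}^n\log p(x_i).$$

It is not CFAR in general. Replacing the sums by their means suggests that at $x_0=aL$ it is close to $L\min_P\{\beta D(Q\|P)+a\lambda(P)\}$. We use this only as a guide to the formulas below.

> **Running example:** Cell averaging declares a target when $x_0\ge(\alpha^{-1/n}-1)\sum_{i\ge1}x_i$. It is CFAR by scale invariance, and its loss tends to $\beta(e^{1/\beta}-1)$.

### 3.2 A bound for all detectors

A large $x_0$ can be explained by heavier clutter together with unrepresentative reference cells. This limits every detector. Define

$$a_{\rm LB}(Q)=\sup_{P\in\mathcal P}\frac{1-\beta D(Q\|P)}{\lambda(P)}. \tag{3}$$

Call a sequence of targets regular if $x_0\to\infty$ in probability and $x_0$ has a density $g_n$ with $\Pr(g_n(x_0)>e^{\epsilon L})\to0$ for every $\epsilon>0$. Uniformly bounded densities satisfy the second condition.

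**Theorem 1.** Consider any detectors with ${\rm FPR}\le\alpha$ for all $P\in\mathcal P$. Let the clutter law be $Q\in\mathcal P$ and let the targets be regular. For every $0<a<a_{\rm LB}(Q)$,

$$\Pr(T\ge\gamma,\ x_0\le aL;\ y=1)\to0 .$$

The proof is the usual change of measure [18], and it does not use CFAR. The question is whether an exactly CFAR detector can reach this bound.

### 3.3 Our proposal: CFAR from a differential equation

Fix linear differential operators $\mathcal L_j=\sum_i\omega_{ji}(r)\partial_r^i$, $j=0,\dots,k$, of finite order and with smooth real coefficients on $(0,\infty)$. Write $\mathcal L_{\mathbf c}=\sum_jc_j\mathcal L_j$. We assume:

- **(A1)** For each $P\in\mathcal P$ there is a nonzero $\mathbf c\in\mathbb R^{k+1}$ with $\mathcal L_{\mathbf c}S_P=0$ in the sense of distributions.
- **(A2)** As $r\to\infty$, each $\omega_{ji}$ has a finite limit $\omega_{ji}(\infty)$, and its derivatives tend to zero.

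Two objects enter the result. The first is the set of laws that unbiased estimation cannot separate from $\mathcal P$. A *polynomial* is a function $P\mapsto\int\kappa\,dP^{\otimes m}$ of a law on $[0,\infty]$, where $m$ is finite and $\kappa$ is continuous on $[0,\infty]^m$. The *hull* $\mathcal H$ is the common zero set of all polynomials that vanish on $\mathcal P$. Every $P\in\mathcal H$ satisfies an equation of the form (A1), as shown in Appendix B.1. The hull can therefore be controlled by solving these equations.

The second is the decay rate allowed by the equation. Define the characteristic polynomial

$$\chi_{\mathbf c}(s)=\sum_{j,i}c_j\,\omega_{ji}(\infty)(-s)^i .$$

If the vector $\mathbf c$ of $P\in\mathcal H$ is unique up to scale, let $\lambda_*(P)=\inf\{s\ge0:\chi_{\mathbf c}(s)=0\}$. Otherwise let $\lambda_*(P)=0$. Finally, put

$$a_{\rm CFAR}(Q)=\inf\{a>0:\ \beta D(Q\|P)+a\lambda_*(P)>1\ \text{ for all }P\in\mathcal H\}. \tag{4}$$

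This is (3) with $\mathcal H$ and $\lambda_*$ in place of $\mathcal P$ and $\lambda$.

**Theorem 2.** Assume (A1), (A2) and (2). There are detectors $T_n$, which depend neither on the true clutter law nor on the target, with the following properties.

1. For every $n$, every $P\in\mathcal P$ and every $\gamma\ge0$,
$$\Pr(T_n\ge\gamma;\ y=0)=e^{-\gamma}.$$
2. If the reference cells have law $Q\in\mathcal P$ and $a>a_{\rm CFAR}(Q)$, then
$$\inf_{x_0\ge aL}\Pr(T_n\ge L\mid x_0)\to1 .$$

For $\beta=\infty$, only $P=Q$ matters in (4), so $a_{\rm CFAR}(Q)=1/\lambda_*(Q)$. Thus, if the equation gives the true decay rate, any $n\gg\log(1/\alpha)$ allows exact CFAR with a loss factor tending to one. Section 5 treats finite $\beta$.

> **Running example:** Here $S'+\lambda S=0$ and $\chi(s)=\lambda-s$. Maximizing in (3) gives $\lambda a_{\rm LB}=\beta(e^{1/\beta}-1)$, which is the loss of cell averaging.

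Theorem 2 fails if the differential equation is replaced by a smoothness assumption. The following explicit example is in the spirit of [15].

**Theorem 3.** Let $p_*$ be a positive density on $(0,\infty)$ and let $0<\epsilon<1$. There is a family $\{p_z\}$, real analytic in a scalar $z$ and with $|p_z/p_*-1|\le\epsilon$, in which every detector with constant FPR $\alpha$ has ${\rm TPR}\le(n+1)\alpha$ against every target that has a density.

In this family a fixed threshold keeps the FPR within $(1\pm\epsilon)\alpha$ with no reference cells at all. The entire cost comes from exactness.

## 4. Recursive detectors

### 4.1 Background and main idea

Let $\phi$ be the probability of declaring a target given the cells. The constant $\phi=\alpha$ has the right FPR. Adding a function with mean zero under every clutter law preserves it.

Integrating (A1) by parts produces such functions, as in Stein's method [19, 20], but they involve the unknown $\mathbf c$. By Cramer's rule, the reference cells give an unbiased estimate of $\mathbf c$ up to an unknown scalar. That scalar is harmless because it multiplies a zero mean.

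> **Running example:** If $\Psi$ is smooth, vanishes near zero and is eventually constant, then ${\rm E}[\lambda\Psi(x_0)-\Psi'(x_0)]=0$. Let $\Psi$ start at $r$ and grow like $e^{sx}$, with $s<\lambda$, until about $r+R$. Adding $\lambda\Psi-\Psi'$ to $1\{x_0\ge r\}$ keeps its mean and makes it of order $e^{sR}$ beyond $r+R$.

Repeating this exchange moves the false alarm probability into the tail. The difficulty is to keep $\phi$ in $[0,1]$ for all data, including data for which the estimates are wrong, without wasting reference cells. For this we use U-statistics [21], the idea that a strictly positive polynomial has a positive unbiased estimate (see [22]), and a betting recursion (see [23]).

### 4.2 The detector

Let $a,\beta'\in(0,\infty)$. An $(a,\beta')$-*design* consists of an integer $M$, numbers $r_0\ge0$, $B\ge2$ and $0<\Delta<aM/\beta'$, a continuous function $W(\mathbf y)\ge1/B$ of $M$ cells, and measurable functions $e_r(x_0,\mathbf y)$ for $r\ge r_0$, such that:

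- **(B1)** $0\le e_r\le B$, and $e_r=0$ when $x_0<r$.
- **(B2)** For $x_0\ge r+\Delta$, the function $e_r$ does not depend on $x_0$ and is at least $W(\mathbf y)$.
- **(B3)** ${\rm E}\,e_r=P(x_0\ge r)$ when all $M+1$ cells are i.i.d. from any $P\in\mathcal P$.

Its *margin* at a law $Q$ is $\rho(Q)={\rm E}_Q\log W-M/\beta'$.

> **Algorithm 1: a CFAR detector from a design.**
>
> - Take $N=\lfloor\beta'L/M\rfloor$ disjoint groups $\mathbf y_0,\dots,\mathbf y_{N-1}$ of $M$ reference cells. Put $r_j=r_0+j\Delta$.
> - For $v\in[0,1]$, start from $\phi_0(v)=v$ and iterate
> $$\phi_{j+1}=\phi_j+\min\Big\{\phi_j,\frac{1-\phi_j}{B}\Big\}\big(e_{r_j}(x_0,\mathbf y_j)-1\{x_0\ge r_j\}\big).$$
> - Output $T=-\log\min\{v:\phi_N(v)\ge U\}$.

A decision at FPR $\alpha$ needs only one pass, since $T\ge L$ exactly when $U\le\phi_N(\alpha)$.

**Lemma 1.** For any design, $T$ is standard exponential under $y=0$ for every $P\in\mathcal P$. For each $\rho_0>0$, we have $\Pr(T\ge L\mid x_0)\to1$ as $L\to\infty$, uniformly over $x_0\ge aL$ and over reference laws $Q$ with $\rho(Q)\ge\rho_0$.

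**Lemma 2.** Assume (A1) and (A2). If $\beta'D(Q\|P)+a\lambda_*(P)>1$ for all $P\in\mathcal H$, then there is an $(a,\beta')$-design with $\rho(Q)>0$.

The detector of Theorem 2 spends a few pilot cells on choosing a design and runs Algorithm 1 on the others. A poor choice affects the TPR but never the FPR.

## 5. Clutter models

### 5.1 Single channel clutter

Let $\tau$ be a gamma variable and let $E$ be an independent standard exponential. In each of the following models, all parameters are positive and unknown.

**K clutter.** Here $x=\sqrt{\tau E}$, where $\tau$ has shape $\nu$ and rate $\lambda^2/4$. Then

$$S(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\lambda r)^\nu K_\nu(\lambda r),\qquad S''+\frac{1-2\nu}{r}S'-\lambda^2S=0 .$$

The operators are $\partial^2$, $r^{-1}\partial$ and $1$.

**Pareto clutter.** The intensity is $X=E/\tau$, where $\tau$ has shape $\lambda$ and rate $\sigma$. Its survival function is $(1+X/\sigma)^{-\lambda}$. For $x=\log(1+X)$,

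$$S'+(\sigma-1)e^{-r}S'+\lambda S=0 .$$

The operators are $\partial$, $e^{-r}\partial$ and $1$.

**K clutter with thermal noise.** Here $x=\sqrt{(\tau+\sigma^2)E}$, with $\tau$ as in K clutter. We add the operator $\mathcal L_3=(2r)^{-1}\partial(\partial^2-r^{-1}\partial)$ to those of K clutter. Appendix D shows that

$$S''+\frac{1-2\nu-\lambda^2\sigma^2/2}{r}S'-\lambda^2S+\sigma^2\mathcal L_3S=0 . \tag{5}$$

All three models satisfy (A1), (A2) and (1), with $\lambda(P)=\lambda$.

**Theorem 4.** In K clutter and in Pareto clutter,

$$a_{\rm CFAR}(Q)=a_{\rm LB}(Q)<\infty\qquad\text{for all }Q\in\mathcal P\text{ and }\beta\in(0,\infty].$$

In K clutter with thermal noise, the same holds for all $\beta$ above some finite $\beta_0(Q)$. In all three models the optimal loss satisfies

$$\lambda(Q)\,a_{\rm LB}(Q)=1+\frac{{\rm CRB}}{2\beta}+o(1/\beta)\qquad\text{as }\beta\to\infty, \tag{6}$$

where CRB is the single sample Cramér–Rao bound for $\log\lambda$ with all parameters unknown.

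In K clutter the leading term of the loss is $4.34\,{\rm CRB}\cdot\log(1/\alpha)/n$ dB. Since (3) is nonincreasing in $\beta$, (6) shows that the loss vanishes if and only if $\beta=\infty$. In Pareto clutter the theorem identifies the smallest detectable intensity as $\alpha^{-a_{\rm LB}+o(1)}$.

### 5.2 Secondary data with unknown covariance

Now let each clutter cell be a vector $\sqrt\tau\,\mathbf g\in\mathbb C^d$. Here $\tau$ is gamma with shape $\nu$ and rate one, and $\mathbf g\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ is independent of it. Both $\nu>0$ and $\boldsymbol\Sigma\succ0$ are unknown. Denote this law by $P_{\nu,\boldsymbol\Sigma}$. Under $y=1$ we observe $\mathbf x_0=A\mathbf s+\mathbf n_0$, where $\mathbf s\ne\mathbf0$ is known, $A$ is an unknown deterministic amplitude and $\mathbf n_0$ is clutter. Define

$$a^*=\sup_{\nu',\boldsymbol\Sigma'}\frac{1-\beta D(P_{\nu,\boldsymbol\Sigma}\|P_{\nu',\boldsymbol\Sigma'})}{2\sqrt{\mathbf s^H\boldsymbol\Sigma'^{-1}\mathbf s}} .$$

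**Theorem 5.** Fix $d\ge1$ and assume (2). Then $a^*<\infty$. There are detectors that are exactly CFAR in $(\nu,\boldsymbol\Sigma)$ for every $n$, and whose TPR at FPR $\alpha$ tends to one whenever $\liminf|A|/L>a^*$. If $\limsup|A|/L<a^*$, then any detectors with ${\rm FPR}\le\alpha$ for all parameters have TPR tending to zero.

For comparison, the normalized matched filter [11] is CFAR in $\nu$ when $d\ge2$. Even with $\boldsymbol\Sigma$ known, its FPR is $(1-\gamma)^{d-1}$, and it needs $|A|$ of order $\alpha^{-1/(2d-2)}$. Theorem 5 reduces this to $a^*\log(1/\alpha)$.

## 6. Discussion and future work

At low false alarm rates, the cost of exact CFAR depends on the structure of the clutter family. In K and Pareto clutter it is asymptotically zero: the whole loss is due to the unknown parameters, and is also paid by detectors that only bound their worst case FPR. In nearby analytic families, exactness forces order $1/\alpha$ reference cells.

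The results have several limitations. The CFAR property holds in finite samples, but optimality is asymptotic and refers to the design FPR. The designs come from a compactness argument. We have not bounded their constants and make no claim about short reference windows. The cells must be independent, and the thermal noise model is not settled for small $\beta$. Finding small designs numerically is a natural next step, since any functions satisfying (B1)–(B3) give an exactly CFAR detector.

## Appendix A. Proof of Theorem 1

Choose $P\in\mathcal P$ and $\epsilon>0$ with $\beta D(Q\|P)+a\lambda(P)<1-4\epsilon$. If $\beta=\infty$, this forces $P=Q$. The log likelihood ratio of $y=1$ with clutter $Q$ against $y=0$ with clutter $P$ is

$$\Lambda=\log g_n(x_0)-\log p(x_0)+\sum_{i=1}^n\log\frac{q(x_i)}{p(x_i)} .$$

Under $y=1$, the following bounds hold outside an event of vanishing probability. The first term is at most $\epsilon L$ by regularity. The second is at most $(a\lambda(P)+\epsilon)L$ when $x_0\le aL$, by (1). The sum is at most $(\beta D(Q\|P)+\epsilon)L$ by the law of large numbers. The probability in the theorem is therefore at most

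$$\Pr(T\ge\gamma,\ \Lambda\le(1-\epsilon)L;\ y=1)+o(1)\le\alpha e^{(1-\epsilon)L}+o(1)\to0.\qquad\square$$

## Appendix B. Full proof of Theorem 2

For use in Appendix E, we let the cells lie in any compact metric space $\mathcal X$ with a continuous feature $|\cdot|:\mathcal X\to[0,\infty]$. We put $S_P(r)=P(|x|>r)$, and we define polynomials and the hull using continuous kernels on $\mathcal X^m$. The cell under test enters only through its feature, which we still write as $x_0$. Theorem 2 is the case $\mathcal X=[0,\infty]$.

The set $\mathcal M$ of laws on $\mathcal X$ is compact and metrizable in the weak topology. The polynomials form an algebra of continuous functions that contains the constants and separates points. By the Stone–Weierstrass theorem, they are dense in $C(\mathcal M)$. We also use the Donsker–Varadhan formula [24, Lemma 1.4.3],

$$D(Q\|P)=\sup\Big\{-\log\int e^h\,dP:\ h\in C(\mathcal X),\ \int h\,dQ=0\Big\}. \tag{7}$$

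In particular, $D(Q\|\cdot)$ is lower semicontinuous.

### B.1 Unbiased coefficients

For $\psi\in C_c^\infty(0,\infty)$, let $A_j\psi(x)=\int_0^x\mathcal L_j^*\psi(r)\,dr$, where $\mathcal L_j^*$ is the formal adjoint. This continuous function vanishes below the support of $\psi$ and is constant above it. By Fubini's theorem,

$$\boldsymbol\mu_P(\psi):=\Big(\int A_j\psi(|x|)\,dP(x)\Big)_{j=0}^k=\Big(\int S_P\,\mathcal L_j^*\psi\,dr\Big)_{j=0}^k .$$

Hence $\mathcal K(P)=\{\mathbf c:\mathcal L_{\mathbf c}S_P=0\}$ is the orthogonal complement of all the vectors $\boldsymbol\mu_P(\psi)$. Each determinant $\det[\boldsymbol\mu_P(\psi_0),\dots,\boldsymbol\mu_P(\psi_k)]$ is a polynomial in $P$. It vanishes on $\mathcal P$ by (A1), and therefore on $\mathcal H$. Thus $\mathcal K(P)\ne\{0\}$ on $\mathcal H$.

Suppose that $P_0\in\mathcal H$ and $\dim\mathcal K(P_0)=1$. Choose $\psi_1,\dots,\psi_k$ such that the vectors $\boldsymbol\mu_{P_0}(\psi_i)$ are independent. Define a vector of polynomials $\hat{\mathbf c}(P)$ by

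$$\hat{\mathbf c}(P)\cdot\mathbf z=\det[\mathbf z,\boldsymbol\mu_P(\psi_1),\dots,\boldsymbol\mu_P(\psi_k)] .$$

Then $\hat{\mathbf c}(P_0)\ne0$, and

$$\hat{\mathbf c}(P)\cdot\boldsymbol\mu_P(\psi)=0\qquad\text{for all }P\in\mathcal H\text{ and all }\psi. \tag{8}$$

Wherever $\hat{\mathbf c}(P)\neq0$ on $\mathcal H$, it spans $\mathcal K(P)$. Having no zero on a given interval $[0,s]$ is an open condition on $\chi_{\mathbf c}$. It follows that $\lambda_*$ is lower semicontinuous on $\mathcal H$.

### B.2 Proof of Lemma 1

Write $b(\phi)=\min\{\phi,(1-\phi)/B\}$.

*Exactness.* For $z\in[-1,B]$, the map $\phi\mapsto\phi+b(\phi)z$ is continuous and fixes $0$ and $1$. Its slopes $1+z$ and $1-z/B$ are nonnegative. Hence $\phi_N$ is a continuous distribution function on $[0,1]$, and $\{T\ge\gamma\}=\{U\le\phi_N(e^{-\gamma})\}$.

Let $\phi_j^\infty$ be the value of $\phi_j$ computed with $x_0=\infty$. It depends only on $\mathbf y_0,\dots,\mathbf y_{j-1}$. By (B2), $\phi_j=\phi_j^\infty$ when $x_0\ge r_j$. By (B1), the next increment is zero when $x_0<r_j$. In both cases,

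$$\phi_{j+1}-\phi_j=b(\phi_j^\infty)\big(e_{r_j}(x_0,\mathbf y_j)-1\{x_0\ge r_j\}\big).$$

The two factors are independent, and under $y=0$ the second has mean zero by (B3). Thus ${\rm E}\,\phi_N(v)=v$, and $\Pr(T\ge\gamma)=e^{-\gamma}$.

*Detection.* Since $\Delta<aM/\beta'$, we have $r_N\le aL$ for large $L$. Fix $x_0\ge aL$. The variables $e_j=e_{r_j}(x_0,\mathbf y_j)$ are independent, lie in $[1/B,B]$, and satisfy ${\rm E}\log e_j\ge\mu:=M/\beta'+\rho_0$.

Start from $\phi_0=\alpha$ and put $\ell_j=\log(\phi_j/(1-\phi_j))$, so that $\ell_0\ge-L$. With $b=b(\phi_j)$,

$$\ell_{j+1}-\ell_j=\log\Big(1+\frac b{\phi_j}(e_j-1)\Big)-\log\Big(1-\frac b{1-\phi_j}(e_j-1)\Big)\ge\sigma_j\log e_j,$$

where $\sigma_j=b/\phi_j+b/(1-\phi_j)$. The first term is bounded by concavity of the logarithm, and the second by $-\log(1-z)\ge z$ and $e_j-1\ge\log e_j$. We always have $1/B\le\sigma_j\le2$, and $\sigma_j\ge1$ when $\ell_j\le-\log B$.

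The sums of $\sigma_j(\log e_j-{\rm E}\log e_j)$ form a martingale with increments bounded by $4\log B$. By the maximal inequality, it stays within $\pm N^{2/3}$ with probability $1-O(N^{-1/3})$. On this event,

$$\ell_{j'}\ge\ell_j+\mu\sum_{i=j}^{j'-1}\sigma_i-2N^{2/3}\qquad(j<j'\le N). \tag{9}$$

Since $\lim N\mu/L>1$, we can fix $\vartheta<1$ with $\vartheta\lim N\mu/L>1$. If $\ell_j\le-\log B$ for all $j\le\vartheta N$, then (9) makes $\ell_{\lfloor\vartheta N\rfloor}$ positive for large $L$, a contradiction. So $\ell_j>-\log B$ for some $j\le\vartheta N$. Applying (9) from that index gives

$$\ell_N\ge-\log B+(1-\vartheta)N\mu/B-2N^{2/3}\to\infty .$$

All bounds are uniform in $x_0$ and $Q$. $\square$

### B.3 A test function

**Lemma 3.** Suppose that $s>0$ and $\chi_{\mathbf c}>0$ on $[0,s]$. There are $\kappa>0$ and a neighborhood $\mathcal C$ of $\mathbf c$ with the following property. For every sufficiently large $R$ there is a smooth $\Psi$, zero on $(-\infty,1]$ and constant on $[R-1,\infty)$, such that for all $\mathbf c'\in\mathcal C$,

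$$\chi_{\mathbf c'}(\partial)\Psi\ge-\tfrac12\ \text{ on }\mathbb R,\qquad\chi_{\mathbf c'}(\partial)\Psi\ge\kappa e^{sR}\ \text{ on }[R,\infty).$$

*Proof.* Take a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $H\ge1$ put

$$\Phi(x)=\exp\Big(s\int_0^x\zeta(u/H)\,du\Big).$$

Then $\Phi(x)=e^{sx}$ for $x\le0$, and $\Phi$ is a constant of at least one for $x\ge H$. By induction, $\Phi^{(i)}=[(s\zeta(x/H))^i+O(1/H)]\Phi$ uniformly in $x$. Let $2\eta=\min_{[0,s]}\chi_{\mathbf c}$. For a large $H$ and a small bounded $\mathcal C$, we get $\chi_{\mathbf c'}(\partial)\Phi\ge\eta\Phi$ for all $\mathbf c'\in\mathcal C$.

For $R\ge H+3$ define

$$\Psi(x)=\epsilon\,e^{s(R-H-1)}\,\Phi(x-R+H+1)\,(1-\zeta(x-1)).$$

For $x\le2$ this equals $\epsilon e^{sx}(1-\zeta(x-1))$, which does not depend on $R$. A small fixed $\epsilon$ therefore gives the bound $-1/2$ there. For $x\ge2$ we have $\chi_{\mathbf c'}(\partial)\Psi\ge\eta\Psi>0$. Take $\kappa=\eta\epsilon e^{-s(H+1)}$. $\square$

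### B.4 Proof of Lemma 2

Put $t=a/\beta'$. By assumption, $D(Q\|P)+t\lambda_*(P)>1/\beta'$ on $\mathcal H$.

**Step 1: a finite cover.** To each $P_0\in\mathcal M$ we attach a finite $s\ge0$ with $D(Q\|P_0)+ts>1/\beta'$ and an open neighborhood $\mathcal U$. There are three cases.

1. If $P_0\notin\mathcal H$, take any large $s$. Choose a polynomial $u$ that vanishes on $\mathcal P$ and has $u(P_0)=2$. Choose $\mathcal U$ so that $u\ge1$ on it.
2. If $P_0\in\mathcal H$ and $\lambda_*(P_0)>0$, take $0<s<\lambda_*(P_0)$. Take $\hat{\mathbf c}$ from B.1, with its sign chosen so that $\chi_{\hat{\mathbf c}(P_0)}>0$ on $[0,s]$. Choose $\mathcal U$ so that $\hat{\mathbf c}(\mathcal U)$ lies in the neighborhood $\mathcal C$ of Lemma 3.
3. If $P_0\in\mathcal H$ and $\lambda_*(P_0)=0$, take $s=0$.

By (7), there is a continuous $h$ with $\int h\,dQ=0$ and $ts-\log\int e^h\,dP_0>1/\beta'$. Shrink $\mathcal U$ so that this holds on all of $\mathcal U$ with a fixed positive gap. Compactness gives a finite cover $\{\mathcal U_i\}$ of $\mathcal M$ and an $\epsilon>0$ such that

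$$\log\int e^{h_i}\,dP\le ts_i-1/\beta'-3\epsilon\qquad(P\in\mathcal U_i).$$

**Step 2: the gain of one block.** For a block of $m$ cells, put $R=tm$ and

$$f(y_1,\dots,y_m)=\exp\Big\{m(1/\beta'+2\epsilon)+\min_i\sum_{l=1}^mh_i(y_l)\Big\},\qquad F(P)=\int f\,dP^{\otimes m}.$$

The function $F$ is a polynomial. Replacing the minimum by its $i$th term gives

$$F(P)\le e^{-m\epsilon}e^{s_iR}\qquad(P\in\mathcal U_i). \tag{10}$$

Under $Q$, each of the finitely many sums has mean zero and variance $O(m)$. For large $m$, therefore,

$${\rm E}_Q\log f\ge m(1/\beta'+\epsilon). \tag{11}$$

Fix $m$ so large that (11) holds, Lemma 3 applies with this $R$, and $e^{-m\epsilon}$ is below $1/2$ and below all the constants $\kappa_i$.

**Step 3: a positive remainder.** For $x\in[0,\infty]$, define in the three cases respectively

$$\Gamma_i(x,P)=e^{s_iR}u_i(P)^2,\qquad\Gamma_i(x,P)=\chi_{\hat{\mathbf c}_i(P)}(\partial)\Psi_i(x),\qquad\Gamma_i(x,P)=0 .$$

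In each case, (10) and Lemma 3 give

$$1-F(P)1\{x\ge R\}+\Gamma_i(x,P)\ge\tfrac12\qquad(P\in\mathcal U_i).$$

Average these inequalities with a continuous partition of unity subordinate to the cover. The $\Gamma_i$ are bounded, so we may approximate the weights by polynomials $\pi_i$ and obtain

$$1-F(P)1\{x\ge R\}+\sum_i\pi_i(P)\Gamma_i(x,P)\ge\tfrac13\qquad\text{for all }x\text{ and all }P\in\mathcal M. \tag{12}$$

We now pass from the limiting operators to the true ones. For $r\ge0$ put $\psi_{i,r}=\Psi_i'(\cdot-r)$. In case 2, replace $\Gamma_i(x,P)$ by

$$\sum_j\hat c_{ij}(P)\,A_j\psi_{i,r}(r+x). \tag{13}$$

The support of $\psi_{i,r}$ lies in $[r+1,r+R-1]$, an interval of fixed length. By (A2), as $r\to\infty$,

$$A_j\psi_{i,r}(r+x)\to\sum_l\omega_{jl}(\infty)(-1)^l\Psi_i^{(l)}(x)\qquad\text{uniformly in }x .$$

So (13) converges to $\Gamma_i(x,P)$ uniformly in $x$ and $P$. Let $G_r(x,P)$ be the left side of (12) after this replacement. There is an $r_0$ such that $G_r\ge1/4$ for all $r\ge r_0$.

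For $P\in\mathcal P$, the terms of case 1 vanish. The terms of case 2 integrate to zero by (8), because $A_j\psi_{i,r}$ vanishes below $r$. Hence

$${\rm E}_P\big[1\{x_0\ge r\}\,G_r(x_0-r,P)\big]=P(x_0\ge r)-F(P)\,P(x_0\ge r+R). \tag{14}$$

**Step 4: estimating the remainder.** The function $G_r(x,\cdot)$ is a linear combination of finitely many fixed polynomials, with coefficients bounded uniformly in $x$ and $r\ge r_0$. Take $m'$ further cells. Replace each polynomial by its U-statistic, which is the average of its kernel over tuples of distinct indices. Call the result $\hat G_r(x)$. It is unbiased for $G_r(x,P)$.

Averaging over all tuples would instead give $G_r(x,\hat P)$, where $\hat P$ is the empirical law of the $m'$ cells. Only a fraction $O(1/m')$ of the tuples repeat an index. Since $G_r(x,\hat P)\ge1/4$, a large fixed $m'$ makes $\hat G_r(x)\ge0$ for every sample, every $x$ and every $r\ge r_0$.

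Define $g_r=1\{x_0\ge r\}\,\hat G_r(x_0-r)$. These functions are nonnegative and uniformly bounded. Each is constant in $x_0$ on $[r+R,\infty]$, and its mean under $P\in\mathcal P$ is the right side of (14).

**Step 5: sharing the extra cells.** The number $m'$ may be much larger than $m$, so we use the same $m'$ cells for $K$ blocks. Let $f_1,\dots,f_K$ be the values of $f$ on $K$ blocks that are disjoint from each other and from these cells. Put $W_0=1$, $W_l=f_1\cdots f_l$ and

$$e_r=W_K\,1\{x_0\ge r+KR\}+\sum_{l=0}^{K-1}W_l\,g_{r+lR}.$$

Take $M=Km+m'$, $\Delta=KR<tM$ and $W=W_K$. Properties (B1) and (B2) hold for a large $B$.

Each $W_l$ is independent of $x_0$ and of the $m'$ cells. For $P\in\mathcal P$, write $F=F(P)$ and $P_l=P(x_0\ge r+lR)$. Then

$${\rm E}\,e_r=F^KP_K+\sum_{l=0}^{K-1}F^l(P_l-FP_{l+1})=P(x_0\ge r),$$

which is (B3). Finally, (11) gives $\rho(Q)\ge Km\epsilon-m'/\beta'$, which is positive for large $K$. $\square$

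### B.5 Choosing the design

Fix positive rationals $a'$ and $\beta'<\beta$. Margins are continuous in $Q$. By Lemma 2, the laws $Q$ that satisfy its hypothesis for $(a',\beta')$ are covered by open sets $\{\rho>0\}$ of $(a',\beta')$-designs. Since $\mathcal M$ is second countable, countably many designs suffice. List all the designs obtained from all such pairs, with parameters $(a_i,\beta_i)$ and margins $\rho_i$.

Let $a>a_{\rm CFAR}(Q)$, and choose a rational $a'$ between these two numbers. The sets

$$\{P\in\mathcal H:\ \beta'D(Q\|P)+a'\lambda_*(P)\le1\}$$

are compact by lower semicontinuity. They decrease as $\beta'\uparrow\beta$, and their intersection is empty by (4). So one of them is empty. The list therefore contains a design $i^*$ with $a_{i^*}<a$ and $\rho_{i^*}(Q)>0$.

Reserve $\lceil\sqrt L\rceil$ pilot cells. Estimate each margin by $\hat\rho_i$, using the average of $\log W$ over disjoint groups of pilot cells. For each fixed integer $I$, the following hold for all large $n$, uniformly in the reference law $Q$.

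- Each design $i\le I$ fits into the remaining cells, because $\beta_i<\beta$.
- With probability at least $1-1/I$, we have $|\hat\rho_i-\rho_i(Q)|\le1/I$ for all $i\le I$. This follows from Chebyshev's inequality.
- Each design $i\le I$ with $\rho_i(Q)\ge1/I$ misses any $x_0\ge a_iL$ with probability at most $1/I$. This follows from Lemma 1.

Let $I=I(n)\to\infty$ slowly enough that all three hold. Among the designs $i\le I$ with $\hat\rho_i\ge2/I$, select the first with the smallest $a_i$, and run Algorithm 1 on the remaining cells. If there is no such design, or $n$ is too small, output $-\log U$.

Under $y=0$, the output is standard exponential given the pilot cells. This proves the first claim.

For large $n$ we have $i^*\le I$ and $\rho_{i^*}(Q)\ge3/I$. With probability at least $1-1/I$, the selected design then has $a_i<a$ and $\rho_i(Q)\ge1/I$. The miss probability at any $x_0\ge aL$ is thus at most $2/I\to0$. $\square$

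## Appendix C. Proof of Theorem 3

Let $q_0=1$ and let $q_1<q_2<\cdots$ be the primes. Put $h_j(x)=\cos(j\pi S_*(x))$, where $S_*$ is the survival function of $p_*$. Under $p_*$ the variable $S_*(x)$ is uniform, so $\{h_j\}_{j\ge0}$ is a complete orthogonal system. Choose $z_0$ with $\sum_{j\ge1}q_j^{-z_0}\le\epsilon$, and define

$$p_z=p_*\sum_{j\ge0}q_j^{-z}h_j,\qquad z>z_0 .$$

These are densities with the stated properties.

Let $\phi$ be the probability of declaring a target given the cells. Averaging over permutations of the reference cells changes neither the FPR nor the TPR, so assume that $\phi$ is symmetric in them. Its average $\bar\phi$ over permutations of all $n+1$ cells then satisfies $\phi\le(n+1)\bar\phi$. The FPR equals

$$\sum_{j_0,\dots,j_n\ge0}(q_{j_0}\cdots q_{j_n})^{-z}\ {\rm E}_*\Big[\bar\phi\prod_{i=0}^nh_{j_i}(x_i)\Big].$$

This is an absolutely convergent Dirichlet series. By unique factorization, terms with the same base differ only by a permutation of the indices, and so have the same coefficient. If the series equals $\alpha$ for all $z$, uniqueness of Dirichlet coefficients makes every nonconstant Fourier coefficient of $\bar\phi$ zero. Hence $\bar\phi=\alpha$ and $\phi\le(n+1)\alpha$ almost everywhere. $\square$

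## Appendix D. Proof of Theorem 4

Only laws with $D(Q\|P)\le1/\beta$ can violate the inequality in (4). We show that each such $P\in\mathcal H$ either has $\lambda_*(P)=\infty$ or satisfies

$$P=wP'+(1-w)\delta_0,\qquad P'\in\mathcal P,\quad0<w\le1,\quad\lambda_*(P)=\lambda(P'). \tag{15}$$

In case (15), $D(Q\|P)=D(Q\|P')-\log w\ge D(Q\|P')$. So the hull adds no constraint, and $a_{\rm CFAR}=a_{\rm LB}$. These laws also form a compact set on which $\lambda_*$ is positive and lower semicontinuous. Hence the common value is finite.

Finite divergence implies that $S=S_P$ is positive and strictly decreasing. We use this throughout. Away from zeros of the leading coefficient, distributional solutions of our equations are classical.

**K clutter.** Suppose that $c_0S''+c_1r^{-1}S'+c_2S=0$.

If $c_0=0$, then $S=we^{-br^2}$ with $b>0$. This is a Rayleigh law with a possible atom at zero, and $\chi_{\mathbf c}$ is a nonzero constant.

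Otherwise, normalize $c_0=1$ and write $c_1=1-2\nu$ with $\nu\in\mathbb R$.

- If $c_2>0$, every nonzero solution is $r^\nu$ times a cylinder function and changes sign.
- If $c_2=0$, the solutions are $C_1+C_2r^{2\nu}$, or $C_1+C_2\log r$ for $\nu=0$. The bounded ones are constant.
- If $c_2=-\lambda^2<0$, the solutions are $r^\nu(C_1K_{|\nu|}(\lambda r)+C_2I_{|\nu|}(\lambda r))$. Boundedness at infinity forces $C_2=0$, and boundedness at zero forces $\nu>0$.

Only the last case is possible, and $S$ is then a multiple of a K survival function. In the K case $S$ and $S'/r$ are linearly independent, and in the Rayleigh case $S$ and $S''$ are. So $\mathbf c$ is unique up to scale, and $\lambda_*$ equals $\lambda$ or $\infty$, respectively.

**Pareto clutter.** In the variable $X=e^r-1$, the equation reads

$$(c_0X+c_0+c_1)\,\partial_XS+c_2S=0 .$$

If $c_0=0$, then $S=we^{-bX}$ with $b>0$, and $\chi_{\mathbf c}=c_2\ne0$. If $c_0=1$, put $\sigma=1+c_1$. Then $S=C(X+\sigma)^{-c_2}$ for $X>\max(0,-\sigma)$. Strict decrease gives $c_2>0$, and boundedness gives $\sigma>0$. Here $\chi_{\mathbf c}(s)=c_2-s$. In both cases $S'$ and $e^{-r}S'$ are independent, so $\mathbf c$ is unique up to scale. We obtain $\lambda_*=\infty$ in the first case and (15) in the second.

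**Thermal noise.** Put $\theta=\lambda^2/4$ and $V=\tau+\sigma^2$. As a function of $X=r^2$, the survival function is $S={\rm E}\,e^{-X/V}$. Apply the gamma identity ${\rm E}[\tau h'(\tau)+(\nu-\theta\tau)h(\tau)]=0$ to $h=V^{-1}e^{-X/V}$. This gives

$$\sigma^2\partial_X(X\partial_X^2S)+X\partial_X^2S+(1-\nu-\theta\sigma^2)\partial_XS-\theta S=0,$$

which is (5) after multiplication by four. Its characteristic polynomial is $s^2-\lambda^2$. Laplace's method gives (1), since $\min_V(r^2/V+\theta V)=\lambda r$.

For $s>0$ let $H_P(s)=\int J_0(2\sqrt s\,r)\,dP(r)$, with $J_0(\infty)=0$. This is the radial Fourier transform in the plane, and it determines $P$ on $[0,\infty)$. On $\mathcal P$,

$$H_P(s)=e^{-\sigma^2s}(1+s/\theta)^{-\nu},\qquad(s+\theta)H_P'+(\sigma^2s+\nu+\theta\sigma^2)H_P=0. \tag{16}$$

This transform belongs to neither a K law nor a Rayleigh law. By the classification above, $S''$, $S'/r$ and $S$ are therefore independent. So $\mathbf c$ is unique up to scale and $\lambda_*=\lambda$ on $\mathcal P$.

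Pairing $sH_P'$, $H_P'$, $sH_P$ and $H_P$ with a test function gives polynomials of degree one in $P$. By the determinant argument of B.1, these four distributions are linearly dependent for every $P\in\mathcal H$. At $Q$ the relation is unique up to scale, because $H_Q'/H_Q$ is a nonconstant Möbius function. As in B.1, its coefficients vary continuously near $Q$.

Thus every $P\in\mathcal H$ near $Q$ satisfies the equation in (16) with positive parameters. Solving it gives $P=wP'+(1-w)\delta_\infty$ with $P'\in\mathcal P$. We also have $\mathcal L_{\hat{\mathbf c}(P)}S_P=0$ with $\hat c_2(P)\ne0$. Letting $r\to\infty$ gives $w=1$. So $\mathcal H$ and $\mathcal P$ coincide near $Q$. By Pinsker's inequality, this neighborhood contains $\{P:D(Q\|P)\le1/\beta\}$ for large $\beta$.

**The expansion (6).** Use the logarithms of the parameters as coordinates, with $\log\lambda$ first. Let $P$ differ from $Q$ by $\boldsymbol\delta$.

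In each model, the likelihood ratio of the pair $(\tau,x)$ has the form $\exp\{\boldsymbol\delta^T\mathbf t+O(|\boldsymbol\delta|^2Y)\}$. Here $|\mathbf t|\le CY$, and $Y=1+\tau+|\log\tau|+E$ has an exponential moment. The likelihood ratio $Z$ of $x$ alone is its conditional mean given $x$. Therefore $Z=1+\boldsymbol\delta^T{\rm E}[\mathbf t\mid x]+O(|\boldsymbol\delta|^2)$ in $L^4(Q)$. By Jensen's inequality, $1/Z$ is bounded in $L^4(Q)$ for small $\boldsymbol\delta$. Since

$$\big|Z-1-\log Z-\tfrac12(Z-1)^2\big|\le C|Z-1|^3(1+1/Z),$$

we get $D(Q\|P)=\frac12\boldsymbol\delta^T\mathcal I\boldsymbol\delta+O(|\boldsymbol\delta|^3)$, where $\mathcal I$ is the Fisher information matrix.

Near $Q$, the parameters are smooth functions of $\hat{\mathbf c}(P)$, which is Lipschitz in total variation. Pinsker's inequality thus gives $|\boldsymbol\delta|^2\le CD(Q\|P)$ whenever the divergence is small. So $\mathcal I$ is nonsingular, and only $|\boldsymbol\delta|=O(\beta^{-1/2})$ matters in

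$$\log(\lambda(Q)a_{\rm LB})=\sup_{P:\,\beta D(Q\|P)<1}\{-\delta_1+\log(1-\beta D(Q\|P))\}.$$

The inequality $\log(1-z)\le-z$ bounds this by $(1+o(1))(\mathcal I^{-1})_{11}/(2\beta)$. Taking $\boldsymbol\delta$ to be $-1/\beta$ times the first column of $\mathcal I^{-1}$ attains the same value. $\square$

## Appendix E. Proof of Theorem 5

**The bound.** Put $\xi=\mathbf x^H\boldsymbol\Sigma'^{-1}\mathbf x$. The density $p$ of $P_{\nu',\boldsymbol\Sigma'}$ is proportional to $\xi^{(\nu'-d)/2}K_{\nu'-d}(2\sqrt\xi)$, which decreases in $\xi$. For every $\epsilon>0$ it satisfies $-\log p(\mathbf x)\le(2+\epsilon)\sqrt\xi+C_\epsilon$. The argument of Appendix A now applies. The first term of $\Lambda$ is $\log q(\mathbf n_0)$, which is bounded in probability. The second is at most $(2+\epsilon)|A|\sqrt{\mathbf s^H\boldsymbol\Sigma'^{-1}\mathbf s}$ plus a term that is bounded in probability.

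**The sample space.** Choose coordinates in which $\mathbf s$ is the first basis vector. Let $\mathcal V$ be the set of nonzero vectors with rational real and imaginary parts. Let $\mathcal X$ be the closure of the image of $\mathbf x\mapsto(|\mathbf v^H\mathbf x|)_{\mathbf v\in\mathcal V}$ in the compact metrizable space $[0,\infty]^{\mathcal V}$.

A point of $\mathcal X$ with finite coordinates is a vector of $\mathbb C^d$ up to phase. Laws on such points correspond to circularly symmetric laws on $\mathbb C^d$, with the same divergences. Under $P_{\nu,\boldsymbol\Sigma}$, the feature $|\mathbf v^H\mathbf x|$ is K distributed with shape $\nu$ and rate $2/\sqrt{\mathbf v^H\boldsymbol\Sigma\mathbf v}$. Appendix B therefore applies to each feature.

**The hull.** Let $Q=P_{\nu,\boldsymbol\Sigma}$, and let $P\in\mathcal H$ have $D(Q\|P)<\infty$. By B.1 and the classification in Appendix D, each feature has law $w_{\mathbf v}P_{\mathbf v}+(1-w_{\mathbf v})\delta_0$, where $w_{\mathbf v}>0$ and $P_{\mathbf v}$ is K or Rayleigh. In particular, $P$ is a law on $\mathbb C^d$.

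For each feature, choose $\hat{\mathbf c}^{\mathbf v}$ as in B.1, nonzero at $P$. Then $\hat c_2^{\mathbf v}(P)\ne0$. At any $P_{\nu',\boldsymbol\Sigma'}$, this vector is a multiple of

$$\big(\mathbf v^H\boldsymbol\Sigma'\mathbf v,\ (1-2\nu')\mathbf v^H\boldsymbol\Sigma'\mathbf v,\ -4\big).$$

The following polynomial identities thus hold on $\mathcal P$, and hence at $P$:

$$\hat c_0^{\mathbf v}\hat c_1^{\mathbf v'}=\hat c_1^{\mathbf v}\hat c_0^{\mathbf v'},\qquad\sum_it_i\,\hat c_0^{\mathbf v_i}\prod_{j\ne i}\hat c_2^{\mathbf v_j}=0\quad\text{whenever }\sum_it_i\mathbf v_i\mathbf v_i^H=0,\ t_i\in\mathbb R .$$

By the first identity, either all features are Rayleigh, with $\lambda_*=\infty$, or all are K with a common shape $\nu'$. In the K case, the second identity shows that $-4\hat c_0^{\mathbf v}/\hat c_2^{\mathbf v}=\mathbf v^H\boldsymbol\Sigma'\mathbf v$ for one matrix $\boldsymbol\Sigma'\succeq0$. Put $P'=P_{\nu',\boldsymbol\Sigma'}$. By circular symmetry, the characteristic functions satisfy

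$$\widehat P(\mathbf v)=1-w_{\mathbf v}+w_{\mathbf v}\widehat{P'}(\mathbf v)\qquad(\mathbf v\in\mathcal V).$$

Let $1-w=P(\mathbf x=\mathbf0)$. The function $\mathbf v\mapsto P(\mathbf v^H\mathbf x=0)$ is upper semicontinuous and at least $1-w$. By Fubini's theorem, it equals $1-w$ almost everywhere. Approaching such points from $\mathcal V$ gives $\widehat P=1-w+w\widehat{P'}$. Hence $P=wP'+(1-w)\delta_{\mathbf0}$, and finite divergence forces $\boldsymbol\Sigma'\succ0$.

As in Appendix D, the threshold (4) of the feature $\mathbf v$ is therefore finite and equals

$$a(\mathbf v)=\tfrac12\sup_{\nu',\boldsymbol\Sigma'}\big(1-\beta D(Q\|P_{\nu',\boldsymbol\Sigma'})\big)\sqrt{\mathbf v^H\boldsymbol\Sigma'\mathbf v}.$$

**The best filter.** The divergence depends on $\boldsymbol\Sigma'$ only through the eigenvalues of $\boldsymbol\Sigma^{-1}\boldsymbol\Sigma'$. Fix them, and let $\mu$ be the largest. Over the remaining rotations, the maximum of $\mathbf v^H\boldsymbol\Sigma'\mathbf v$ is $\mu\,\mathbf v^H\boldsymbol\Sigma\mathbf v$. The minimum of $\mathbf s^H\boldsymbol\Sigma'^{-1}\mathbf s$ is $\mathbf s^H\boldsymbol\Sigma^{-1}\mathbf s/\mu$. Therefore

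$$a(\mathbf v)=a^*\sqrt{(\mathbf v^H\boldsymbol\Sigma\mathbf v)(\mathbf s^H\boldsymbol\Sigma^{-1}\mathbf s)} .$$

The square root equals one at $\mathbf v=\boldsymbol\Sigma^{-1}\mathbf s/(\mathbf s^H\boldsymbol\Sigma^{-1}\mathbf s)$. So $a^*$ is finite, and it is the infimum of $a(\mathbf v)$ over $\mathbf v\in\mathcal V$ with $\mathbf v^H\mathbf s=1$.

Run the selection of B.5 on the combined countable list of designs for these filters. Let $I(n)$ grow slowly enough that also $\|\mathbf v_i\|\le\sqrt L$ for $i\le I$. The resulting detector is exactly CFAR. Under $y=1$, every candidate feature satisfies

$$|\mathbf v_i^H\mathbf x_0|\ge|A|-\sqrt L\,\|\mathbf n_0\| .$$

If $a^*<a<\liminf|A|/L$, all these features exceed $aL$ with probability tending to one. The list contains a design with $a_i<a$ and a positive margin at $Q$. By B.5, the TPR tends to one. $\square$
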